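\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}_\epsilon}

\title{The Price of Nonconvex Local Losses\\ under Distributed Restricted Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed variance reduced methods minimize a $\sigma$-strongly convex average of $L$-smooth local losses in $O(\log(1/\epsilon))$ communication rounds when the local losses are similar. Cen, Zhang, Chi, Chen and Liu showed that similarity is needed only relative to the minimizer, and that the local losses need not be convex, provided the similarity parameter $c$ is a small fraction of $\sigma$. We determine what is possible for larger $c$. The optimal number of rounds is $\Theta(\min\{(c/\sigma)^2,\sqrt{L/\sigma}\}\log(1/\epsilon))$. The first term is the fourth power of the rate $\sqrt{c/\sigma}$ available under ordinary Hessian similarity, and the assumption gives no benefit once $c\ge\sigma(L/\sigma)^{1/4}$. We then quantify the role of local nonconvexity, which costs nothing under Hessian similarity. For $\rho$-weakly convex local losses, we give a randomized method that uses $O((c/\sigma)(1+\rho/\sigma)^{1/4}\log(1/\epsilon))$ rounds. A second lower bound shows that, among guarantees independent of $L$, this quarter-power law is optimal up to a factor $\sqrt{\log(\rho/\sigma)}$ until it meets the quadratic rate. The lower bounds hold for randomized first-order algorithms with unlimited message size and any dimension-independent amount of local work.
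\end{abstract}

\section{Introduction}

In distributed empirical risk minimization, $n$ workers hold local losses $f_1,\dots,f_n$ and cooperate through a parameter server to minimize their average $f$. Communication is usually the scarce resource. Methods such as DANE \cite{dane} and distributed SVRG therefore do substantial local work between rounds, which pays off when each $f_k$ resembles $f$.

The usual measure of resemblance is Hessian similarity: the deviation $f_k-f$ has a $c$-Lipschitz gradient. If $f$ is $\sigma$-strongly convex and $c\ge\sigma$, the optimal number of rounds is then of order $\sqrt{c/\sigma}\log(1/\epsilon)$ \cite{as15,kovalev}. Convexity of the individual $f_k$ is immaterial here, because $f_k+\frac c2\norm{\cdot}^2$ is convex and still $2c$-similar to $f$.

Cen et al.\ \cite{cen} introduced a weaker condition, \emph{distributed restricted smoothness}, in which one of the two points in the Lipschitz inequality is the minimizer of $f$. Under this condition, they proved that distributed SVRG needs $O(\log(1/\epsilon))$ rounds when $c/\sigma$ is bounded by a constant below $1/4$. Their Appendix B.3 shows that the local losses may be nonconvex. For large $c$ and convex samples, their regularized method falls back to the rate of gradient descent, and their accelerated method requires full Hessian similarity.

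This leaves the following question: \emph{how many rounds does restricted smoothness require when $c$ exceeds $\sigma$, and is convexity of the local losses still immaterial?}

\subsection{Contributions of This Paper}

Suppose that each $f_k$ is $L$-smooth and $\rho$-weakly convex. Write $\gamma=c/\sigma$, $\kappa=L/\sigma$ and $r=1+\rho/\sigma$. Table~\ref{tab} compares our results with earlier ones.

\begin{itemize}
\item With no convexity assumption on the local losses, the round complexity is $\Theta(\min\{\gamma^2,\sqrt\kappa\}\log(1/\epsilon))$. This is the setting of \cite[Appendix B.3]{cen}. The lower bound raises the exponent of $\gamma$ from $1/2$ to $2$, and it holds for every $n\ge2$.

\item For weakly convex local losses, $O(\min\{\gamma r^{1/4},\gamma^2,\sqrt\kappa\}\log(1/\epsilon))$ rounds suffice. The first term comes from an accelerated proximal method whose steps are randomly debiased.

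\item For large $\kappa$, $\Omega(\min\{\gamma r^{1/4}/\sqrt{\log r},\gamma^2\}\log(1/\epsilon))$ rounds are necessary. Negative local curvature thus starts to cost communication when it exceeds a constant multiple of $\sigma$, even if it is far smaller than $c$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Communication rounds divided by $\log(1/\epsilon)$. Except in the second row, $\gamma$ is at least an absolute constant. The lower bound in the first row is for a structured class of algorithms.}
\label{tab}
\begin{tabular}{|l|l|c|l|}
\hline
Smoothness of $f_k-f$ & Local losses & Rounds & Reference\\ \hline\hline
standard & arbitrary & $\Theta(\sqrt\gamma)$ & \cite{as15,kovalev}\\ \hline
restricted, $\gamma\le1/5$ & arbitrary & $O(1)$ & \cite{cen}\\ \hline
restricted & $\sigma$-strongly convex & $O(\gamma^2)$ & \cite{rsd}\\ \hline\hline
restricted & arbitrary & $\Theta(\min\{\gamma^2,\sqrt\kappa\})$ & Theorem~\ref{thm:nc}\\ \hline
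restricted & $\rho$-weakly convex & $O(\min\{\gamma r^{1/4},\gamma^2,\sqrt\kappa\})$ & Theorem~\ref{thm:up}\\ \hline
restricted, $\kappa$ large & $\rho$-weakly convex & $\Omega(\min\{\gamma r^{1/4}/\sqrt{\log r},\gamma^2\})$ & Theorem~\ref{thm:low}\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}

Under Hessian similarity, the lower bound is due to Arjevani and Shamir \cite{as15}. It is matched by Kovalev et al.\ \cite{kovalev} and by Jiang et al.\ \cite{sdane}; see \cite{scaffold} for a recent sharp analysis of unaccelerated local steps. A mean-square form of restricted smoothness, also called star similarity, is used in the analysis of stochastic proximal point methods \cite{rsd,star}. In particular, Richt\'arik et al.\ \cite{rsd} obtain $O(\gamma^2\log(1/\epsilon))$ iterations when every $f_k$ is strongly convex. Our lower bounds also apply under the mean-square condition, though not to strongly convex local losses. For the different resource of component gradient evaluations, nonconvex summands are known to be costly \cite{katyushax,zhougu}.

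Our hard instances use three known devices: a chain whose links alternate between workers \cite{as15}, links that are flat near zero and embedded at random \cite{ws16}, and smooth gates that detect progress along a chain \cite{acd}. The new task is to build the gates so that the average stays strongly convex, the deviations stay small relative to the distance from the minimizer, and the negative curvature is as small as possible.

Our first algorithm is the hybrid proximal extragradient step \cite{ss99}, which is used under Hessian similarity in \cite{kovalev,sdane}. We only retune and reanalyze it. The second follows Asi et al.\ \cite{asi} in debiasing gradients of a Moreau envelope by multilevel Monte Carlo \cite{bg15}. Its inner solver is an accelerated dual method, as in \cite{bt14,scaman}.

\subsection{Paper Organization}

Section~\ref{sec:setup} gives the model. Sections~\ref{sec:nc} and \ref{sec:wc} state the results for arbitrary and for weakly convex local losses. Section~\ref{sec:proofs} proves them, with supporting lemmas proved in the appendix. Section~\ref{sec:conc} concludes.

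\section{Problem Setup}\label{sec:setup}

We minimize $f=\frac1n\sum_{k=1}^nf_k$ over $\R^d$ with $n\ge2$ workers, starting from the origin. Let $x^*$ be the minimizer and $f^*=f(x^*)$. A point $\hat x$ is \emph{$\epsilon$-accurate} if
\begin{equation}\label{eq:acc}
\tfrac\sigma2\norm{\hat x-x^*}^2\le\epsilon\,(f(0)-f^*).
\end{equation}
Reducing either the function gap or the squared distance by a factor $\epsilon$ implies \eqref{eq:acc}, so our lower bounds cover both criteria. Conversely, \eqref{eq:acc} with $\epsilon/\kappa$ in place of $\epsilon$ implies both.

\subsection{A General Distributed Model}

In one round, each worker $k$ makes up to $Q$ adaptive queries to the oracle $x\mapsto(f_k(x),\nabla f_k(x))$. All queries and answers are then shared with all workers. After the last round, the algorithm outputs a point. The queries and the output have norm at most $D$, and are otherwise arbitrary measurable functions of the available information and a shared random seed.

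The \emph{round complexity} $\cR$ of a class of problems is the least $t$ with the following property. There are finite $Q$ and $D$ such that, in every dimension, some $t$-round algorithm returns an $\epsilon$-accurate point with probability at least $1/2$ on every problem of the class with $\norm{x^*}\le1$. Thus $Q$ and $D$ may depend on every parameter except $d$. The lower bounds extend to finite-sum local losses with any number of samples, by making all samples of worker $k$ equal to $f_k$.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{a:L} Each $\nabla f_k$ is $L$-Lipschitz.\end{assumption}
\begin{assumption}[Strong Convexity]\label{a:s} The average $f$ is $\sigma$-strongly convex.\end{assumption}
\begin{assumption}[Distributed Restricted Smoothness \cite{cen}]\label{a:c} For all $k$ and $x$,
\[\norm{\nabla(f_k-f)(x)-\nabla(f_k-f)(x^*)}\le c\norm{x-x^*}.\]
\end{assumption}
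\begin{assumption}[Weak Convexity]\label{a:r} Each $f_k+\frac\rho2\norm{\cdot}^2$ is convex, where $0\le\rho\le L$.\end{assumption}

Assumption~\ref{a:r} with $\rho=L$ follows from Assumption~\ref{a:L}. We always assume $\gamma\ge1$ and $0<\epsilon\le10^{-6}$. The symbols $O,\Omega,\Theta,\lesssim$ hide absolute constants, $C$ is an absolute constant that may change from line to line, and $C_0$ is a sufficiently large absolute constant.

\section{Round Complexity with Nonconvex Local Losses}\label{sec:nc}

Alg.~\ref{alg:eg} asks one worker for an approximate stationary point of the regularized local problem of \cite{dane,cen}. It then takes a global gradient step from the old iterate, using the gradient at the new point. Theorem~\ref{thm:nc} shows that either this method or distributed accelerated gradient descent is optimal.

\begin{algorithm}[ht]
\caption{One corrected extragradient iteration from $x$, with $\mu=18c^2/\sigma$}\label{alg:eg}
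\begin{algorithmic}[1]
\STATE Gather $\nabla f(x)$, and let $\Phi(y)=f_1(y)+\ip{\nabla f(x)-\nabla f_1(x),y}+\frac\mu2\norm{y-x}^2$.
\STATE Worker 1 finds $y$ with $\norm{\nabla\Phi(y)}\le(c/L)\norm{\nabla f(x)}$.
\STATE Gather $\nabla f(y)$, and return $x^+=x-\nabla f(y)/\mu$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Nonconvex local losses]\label{thm:nc}
For the class defined by Assumptions~\ref{a:L}--\ref{a:c} with $\gamma,\kappa\ge C_0$,
\[\cR=\Theta\big(\min\{\gamma^2,\sqrt\kappa\}\log(1/\epsilon)\big).\]
\end{theorem}

A round bound independent of $\kappa$ therefore exists for every $c$, but it must grow quadratically in $c/\sigma$. At $\gamma=\kappa^{1/4}$, no method improves on accelerated gradient descent by more than a constant factor. Under Hessian similarity with the same $c$, $O(\kappa^{1/8}\log(1/\epsilon))$ rounds would suffice.

\section{Round Complexity with Weakly Convex Local Losses}\label{sec:wc}

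Under Assumption~\ref{a:r}, put $\mu=2r\sigma$ and $f_k^z=f_k+\frac\mu2\norm{\cdot-z}^2$. Each $f_k^z$ is $\mu/2$-strongly convex. We minimize the Moreau envelope
\[\bar f(z)=\min_y\big\{f(y)+\tfrac\mu2\norm{y-z}^2\big\},\]
and estimate its gradient through the dual problem
\begin{equation}\label{eq:dual}
\min_{u_1+\dots+u_n=0}\ \mathcal D(u):=\frac1n\sum_k(f_k^z)^*(u_k),
\end{equation}
where the star denotes the convex conjugate and $\norm u^2=\frac1n\sum_k\norm{u_k}^2$.

Worker $k$ can compute $y_k(u)=\argmin_y\{f_k^z(y)-\ip{u_k,y}\}$. Let $\bar y(u)$ be the average of these points. The gradient of $\mathcal D$ within the constraint subspace is $(y_k(u)-\bar y(u))_k$, so it costs one round. Let $u^m$ be the result of $m$ accelerated gradient steps on \eqref{eq:dual} from $u_k^0=\nabla(f_k-f)(z)$, and set
\[g_m(z)=\mu\,(z-\bar y(u^m)).\]
Alg.~\ref{alg:ml} removes the bias of $g_m$ by occasionally running the inner method for longer.

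\begin{algorithm}[ht]
\caption{Debiased accelerated proximal method}\label{alg:ml}
\begin{algorithmic}[1]
\STATE Set $\mu=2r\sigma$, $\tau=1/(2\sqrt r)$, $m=\lceil84\gamma r^{-1/4}\rceil$ and $x=v=0$.
\FOR{each outer iteration}
\STATE Set $z=(x+\tau v)/(1+\tau)$, and draw $i\ge1$ with probability $\pi_i=2\cdot3^{-i}$.
\STATE Compute $\hat g=g_m(z)+\big(g_{2^im}(z)-g_{2^{i-1}m}(z)\big)/\pi_i$.
\STATE Update $x\leftarrow z-\hat g/\mu$ and $v\leftarrow(1-\tau)v+\tau z-(2\tau/\sigma)\hat g$.
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:up}
Under Assumptions~\ref{a:L}--\ref{a:r}, Alg.~\ref{alg:ml} achieves \eqref{eq:acc} in expectation with an expected number of rounds $O((\sqrt r+\gamma r^{1/4})\log(1/\epsilon))$. Moreover,
\[\cR=O\big(\min\{\gamma r^{1/4},\gamma^2,\sqrt\kappa\}\log(1/\epsilon)\big).\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
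Let $\gamma,r\ge C_0$. There is $\kappa_0=\kappa_0(n,\gamma,r,\epsilon)$ such that, for the class defined by Assumptions~\ref{a:L}--\ref{a:r} with $\kappa\ge\kappa_0$,
\[\cR=\Omega\Big(\min\Big\{\frac{\gamma r^{1/4}}{\sqrt{\log r}},\ \gamma^2\Big\}\log(1/\epsilon)\Big).\]
\end{theorem}

Together these theorems determine the exponents of the best guarantee that does not depend on $\kappa$. If $r=\gamma^a$ for a fixed $a>0$, that guarantee is $\gamma^{\min\{1+a/4,\,2\}+o(1)}\log(1/\epsilon)$ as $\gamma\to\infty$.

\begin{remark}
Theorem~\ref{thm:low} leaves a factor $\sqrt{\log r}$, and we do not quantify $\kappa_0$. Theorem~\ref{thm:nc} has neither limitation. Both lower bounds use high dimension and concern first-order access to the local losses.
\end{remark}

\section{Proofs of Main Theorems}\label{sec:proofs}

We first prove the upper bounds. Appendix~\ref{app:local} checks that their local steps can be carried out with $Q$ and $D$ independent of $d$.

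\subsection{Upper Bound for Nonconvex Local Losses (Theorem~\ref{thm:nc})}

In Alg.~\ref{alg:eg}, let
\[\zeta=\nabla f(y)+\mu(y-x)=\nabla\Phi(y)-\nabla(f_1-f)(y)+\nabla(f_1-f)(x).\]
Since $\norm{\nabla\Phi(y)}\le c\norm{x-x^*}$, Assumption~\ref{a:c} gives
\[\norm\zeta\le c\norm{y-x^*}+2c\norm{x-x^*}\le3c\norm{y-x^*}+2c\norm{x-y}.\]
Using $x^+-y=-\zeta/\mu$, strong convexity, $18c^2/\mu^2=\sigma/\mu$ and $8c^2/\mu^2\le1/2$, we obtain
\begin{align*}
\norm{x^+-x^*}^2&=\norm{x-x^*}^2-\tfrac2\mu\ip{\nabla f(y),y-x^*}+\norm{\zeta}^2/\mu^2-\norm{x-y}^2\\
&\le\norm{x-x^*}^2-\tfrac\sigma\mu\norm{y-x^*}^2-\tfrac12\norm{x-y}^2
\le\Big(1-\frac1{36\gamma^2}\Big)\norm{x-x^*}^2.
\end{align*}
Each iteration takes $O(1)$ rounds, so $\cR=O(\gamma^2\log(1/\epsilon))$. The bound $O(\sqrt\kappa\log(1/\epsilon))$ follows from accelerated gradient descent on $f$, whose gap after $t$ steps is at most $2(1-\kappa^{-1/2})^t(f(0)-f^*)$ \cite{nesterov}.

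\subsection{Upper Bound for Weakly Convex Local Losses (Theorem~\ref{thm:up})}

\paragraph{Inner method.}
Let $p$ be the minimizer in the definition of $\bar f(z)$. Then $\nabla\bar f(z)=\mu(z-p)=\nabla f(p)$ and $\norm{p-x^*}\le\norm{z-x^*}$. Problem \eqref{eq:dual} is solved by $u_k^*=\nabla f_k^z(p)=\nabla(f_k-f)(p)$. Hence Assumption~\ref{a:c} gives $\norm{u^0-u^*}\le2c\norm{z-x^*}$.

On a convex $\beta$-smooth function, $m$ accelerated gradient steps leave a gap of at most $2\beta\norm{u^0-u^*}^2/(m+1)^2$ \cite[Theorem 4.4]{fista}. On the whole space, $\mathcal D$ is convex and $2/\mu$-smooth, and its gradient $(p,\dots,p)$ at $u^*$ is orthogonal to the constraint subspace. Therefore
\[\frac\mu4\cdot\frac1n\sum_k\norm{y_k(u^m)-p}^2\le\mathcal D(u^m)-\mathcal D(u^*)\le\frac{16c^2\norm{z-x^*}^2}{\mu m^2}.\]
This yields $\norm{g_m(z)-\nabla\bar f(z)}\le8c\norm{z-x^*}/m$ for every $m\ge1$. The series defining $\E\hat g$ thus converges absolutely and telescopes to $\nabla\bar f(z)$. The variance $\nu^2$ of $\hat g$ satisfies
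\begin{equation}\label{eq:var}
\nu^2\le\sum_{i\ge1}\frac1{\pi_i}\Big(\frac{24c\norm{z-x^*}}{2^im}\Big)^2=\frac{864c^2}{m^2}\norm{z-x^*}^2.
\end{equation}
The expected number of rounds per outer iteration is $O(\sum_i\pi_i2^im)=O(m)$.

\paragraph{Outer method.}
The envelope $\bar f$ is $\mu$-smooth and strongly convex with parameter $\sigma\mu/(\sigma+\mu)\ge\sigma/2$. Its minimum $f^*$ is attained at $x^*$. Define
\[V=\bar f(x)-f^*+\tfrac\sigma4\norm{v-x^*}^2,\qquad g=\nabla\bar f(z),\qquad w=(1-\tau)v+\tau z.\]
Conditionally on $(x,v)$, and using $\tau^2/\sigma=1/(2\mu)$, the next iterates satisfy
\begin{align*}
\E\bar f(x^+)&\le\bar f(z)+\frac{\nu^2-\norm g^2}{2\mu},\\
\tfrac\sigma4\E\norm{v^+-x^*}^2&=\tfrac\sigma4\norm{w-x^*}^2-\tau\ip{g,w-x^*}+\frac{\nu^2+\norm g^2}{2\mu}.
\end{align*}
Since $\tau(w-x^*)=\tau(z-x^*)+(1-\tau)(z-x)$,
\[-\tau\ip{g,w-x^*}\le\tau\big(f^*-\tfrac\sigma4\norm{z-x^*}^2\big)+(1-\tau)\bar f(x)-\bar f(z).\]
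Also $\norm{w-x^*}^2\le(1-\tau)\norm{v-x^*}^2+\tau\norm{z-x^*}^2$. Adding these relations gives $\E V^+\le(1-\tau)V+\nu^2/\mu$.

Because $z$ lies between $x$ and $v$, we have $\norm{z-x^*}^2\le4V/\sigma$. By \eqref{eq:var} and the choice of $m$,
\[\nu^2/\mu\le\frac{1728\gamma^2}{m^2r}V\le\frac\tau2V.\]
Initially $V\le2(f(0)-f^*)$, and always $\frac\sigma2\norm{x-x^*}^2\le2V$. So $O(\sqrt r\log(1/\epsilon))$ outer iterations suffice, which proves the first claim.

To obtain a fixed number of rounds, run the method with accuracy $\epsilon/20$ and stop it at ten times its expected length. By Markov's inequality, it is $\epsilon/2$-accurate with probability at least $4/5$. If $r\le\gamma^4$, then $\sqrt r\le\gamma r^{1/4}$. Otherwise $\gamma^2\le\gamma r^{1/4}$. Combining this with the preceding subsection proves the bound on $\cR$. \qed

\subsection{From Alternating Chains to Lower Bounds}\label{sec:chains}

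Rescaling the variable and the function values preserves $\gamma$, $r$, $\kappa$ and \eqref{eq:acc}. As $D$ is arbitrary, we may fix $\sigma=1/2$ and ignore the normalization of $\norm{x^*}$.

Let $T\ge1$ be an integer, $t=\lfloor\frac T4\log(1/\epsilon)\rfloor$, and $J\ge t+T$. We work in $\R^J$, with the convention that coordinates with index at most $0$ equal $1$. Define
\[s_j=e^{-j/T},\qquad\Delta_j=s_{j-1}-s_j,\qquad\lambda_j=\sum_{i=j}^Js_i.\]
Then $s_j/T\le\Delta_j\le2s_j/T$ and $\lambda_j\le2Ts_j$. With $s=(s_1,\dots,s_J)$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{j=1}^J\lambda_j(x_{j-1}-x_j-\Delta_j)=-\ip{s,x-s}.
\end{equation}

\begin{definition}\label{def:chain}
Differentiable functions $f_1,\dots,f_n$ on $\R^J$ form an \emph{alternating chain} if the following hold.
\begin{enumerate}
\item[(a)] Their average $f$ is nonnegative and $\frac12$-strongly convex, $f(0)\le4T$, and $\norm{x^*-s}\le s_J/80$.
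\item[(b)] There is $\theta>0$ such that, whenever $j\le t+1$ and $j\equiv k\pmod2$, the restriction of $f_k-\frac12\norm\cdot^2$ to
\[U_j=\{x:|x_i|<\theta\text{ for all }i\ge j\}\]
depends only on $x_1,\dots,x_{j-1}$.
\end{enumerate}
\end{definition}

Property (b) prevents any worker from discovering two new coordinates in one round. The next lemma is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
If an alternating chain satisfies Assumptions~\ref{a:L}--\ref{a:r} with $\sigma=1/2$ and $L\ge1$, then the class with these parameters has $\cR\ge\frac T4\log(1/\epsilon)$.
\end{lemma}

Both constructions use the following ingredients.
\begin{itemize}
\item A fixed $C^\infty$ convex function $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi'=1$ on $[1,\infty)$. It satisfies $0\le\psi'\le1$ and $u-1\le\psi(u)\le u_+$.

\item A fixed $C^\infty$ function $\Gamma:\R\to[0,1]$ with $\Gamma=1$ on $(-\infty,\frac12]$ and $\Gamma=0$ on $[1,\infty)$.

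\item An even $C^\infty$ function $\phi$ that vanishes on $[-\theta,\theta]$, with $0\le\phi''\le2$ everywhere and $\phi''=2$ outside $[-2\theta,2\theta]$. For an index set $I$, let $E_I(x)=\sum_{i\in I}\phi(x_i)$. Then
\begin{equation}\label{eq:E}
\norm{x_I}\le\sqrt{E_I(x)}+2\theta\sqrt{|I|},\qquad\norm{\nabla E_I(x)}\le2\norm{x_I},\qquad\norm{\nabla^2E_I(x)}\le2.
\end{equation}

\item Weights $\alpha_{kj}$ that depend only on the parities of $k$ and $j$. Set $\alpha_{kj}=-1$ if $k\equiv j\pmod 2$. Otherwise set $\alpha_{kj}=n'/(n-n')$, where $n'$ is the number of workers whose index has the parity of $j$. Then $-1\le\alpha_{kj}\le2$ and $\sum_k\alpha_{kj}=0$.
\end{itemize}

\subsection{Lower Bound for Nonconvex Local Losses (Theorem~\ref{thm:nc})}

Every worker receives the same convex chain, except that each link is hidden from the workers of one parity while the coordinates from that link onward are small. Only one link in any $T$ consecutive ones can then contribute to the deviation.

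Let $W_j=\{j,\dots,\min(j+T,J)\}$ and $\omega_j=\Delta_j/40$, and take $\theta\le\omega_J/(4\sqrt J)$. Define
\[\ell_j(u)=\lambda_j\Delta_j\psi(u/\Delta_j),\qquad
h_j(x)=\Gamma\big(4E_{W_j}(x)/\omega_j^2\big)\,\big[\ell_j(x_{j-1}-x_j)-\ell_j(x_{j-1})\big],\]
\[f(x)=\tfrac12\norm x^2+\sum_{j=1}^J\ell_j(x_{j-1}-x_j),\qquad f_k=f+\sum_{j=1}^J\alpha_{kj}h_j.\]

\paragraph{Chain properties.}
The average of the $f_k$ is $f$, which is nonnegative and $1$-strongly convex, and $f(0)\le\lambda_1\le2T$. Since $\ell_j'(\Delta_j)=\lambda_j$, we have $\partial_jf(s)=s_j-\lambda_j+\lambda_{j+1}=0$, where $\lambda_{J+1}=0$. Thus $x^*=s$, and (a) holds.

Let $j\equiv k\pmod2$ and $x\in U_j$. All terms $\ell_i$ and $h_i$ with $i>j$ vanish. The gate in $h_j$ equals $1$, so $\ell_j(x_{j-1}-x_j)-h_j(x)=\ell_j(x_{j-1})$. Terms with $i<j$ involve $x_j,\dots,x_J$ only through $\phi$, which vanishes there. This proves (b).

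\paragraph{Smoothness.}
Call $j$ \emph{live} at $x$ if $\norm{x_{W_j}}\le\omega_j$ and $x_{j-1}\ge\Delta_j/3$. If the first condition fails, the gate in $h_j$ vanishes near $x$ by \eqref{eq:E}. If only the second fails, both arguments of $\ell_j$ are below $\Delta_j/2$. Hence $h_j$ vanishes near $x$ unless $j$ is live.

If $j<j'\le j+T+1$ were both live, then $j'-1\in W_j$, and
\[\frac{\Delta_j}{3e^2}\le\frac{\Delta_{j'}}3\le x_{j'-1}\le\frac{\Delta_j}{40},\]
which is false. So live indices are at least $T+2$ apart, and their functions $h_j$ involve disjoint sets of coordinates.

At a live $j$, the bracket in $h_j$ has magnitude at most $\lambda_j\omega_j$, gradient $O(\lambda_j)$ and Hessian $O(\lambda_j/\omega_j)$. By \eqref{eq:E}, the gate has gradient $O(1/\omega_j)$ and Hessian $O(1/\omega_j^2)$. Therefore
\[\norm{\nabla h_j}\lesssim\lambda_j,\qquad\norm{\nabla^2h_j}\lesssim\lambda_j/\omega_j\lesssim T^2.\]
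Also $\ell_j''\lesssim T^2$. It follows that every $f_k$ is $CT^2$-smooth, and hence $CT^2$-weakly convex.

\paragraph{Restricted smoothness.}
No index is live at $s$, so $\nabla(f_k-f)(s)=0$. Suppose some index is live at $x$, and let $j$ be the first. Since $\lambda_{j+i}\le e^{-i/T}\lambda_j$ and live indices are more than $T$ apart,
\[\norm{\nabla(f_k-f)(x)}\lesssim\lambda_j\lesssim\sum_{i\in W_j}s_i\lesssim\sqrt T\,\norm{s_{W_j}}.\]
On the other hand, $\norm{x-s}\ge\norm{s_{W_j}}-\omega_j\ge\frac12\norm{s_{W_j}}$. Assumption~\ref{a:c} thus holds with $c\le C\sqrt T$.

Now take $T=\lfloor\min\{\gamma^2,\sqrt r\}/C\rfloor$ for a large enough $C$. Since $\rho\le L$, all four assumptions hold, and Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:first}
\cR=\Omega\big(\min\{\gamma^2,\sqrt r\}\log(1/\epsilon)\big)\qquad\text{for }\gamma,r\ge C_0.
\end{equation}
The case $\rho=L$ completes the proof of Theorem~\ref{thm:nc}. \qed

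\subsection{Lower Bound for Weakly Convex Local Losses (Theorem~\ref{thm:low})}

The preceding construction allows negative curvature of order $T^2$. To reduce it, we gate blocks of $B$ links at once. A convex term of the form $a^2/w$ absorbs the interaction between a gate and its links. We first work on a set of almost decreasing vectors, and then extend the functions to the whole space.

Fix integers $P\ge10$ and $B\ge1$, and let $T=PB$. Let $J=MB$, where $(M-P-1)B\ge t+1$. For $1\le b\le M$, block $b$ is $I_b=\{(b-1)B+1,\dots,bB\}$, and its scale is $S_b=e^{-(b-1)/P}$. Define $I_0$ by the same formula. Choose $\theta>0$ so small that
\begin{equation}\label{eq:theta}
\xi:=3J\theta\le\frac{s_J}{200P},\qquad\theta\sum_j\lambda_j\le\frac14\Big(\frac{s_J}{80}\Big)^2,
\end{equation}
and let
\[K=\{y\in\R^J:\ -\theta\le y_j\le s_j\text{ and }y_j\le y_{j-1}+2\theta\text{ for all }j\}.\]
This compact convex set contains $0$ and $s$. For each block $b$ and parity $o\in\{1,2\}$, define
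\begin{align*}
a_{bo}(y)&=\sum_{j\in I_b,\ j\equiv o\ (\mathrm{mod}\ 2)}\frac{\lambda_j}{2TS_b}\,\theta\,\psi\Big(\frac{y_{j-1}-y_j-\Delta_j}\theta\Big),&
w_b(y)&=\frac{S_b}P+\frac1B\sum_{i\in I_{b-1}}y_i,\\
H_{bo}&=a_{bo}+\frac{a_{bo}^2}{w_b},&
q_b&=\frac{100\,E_{I_{b+1}}}{Bw_b^2}\quad(b<M).
\end{align*}
The gate is $G_b=\Gamma(q_b)$ for $b\le M-P-1$, and $G_b=0$ for larger $b$. Set
\[F_k=\sum_{b,o}2TS_b\,(1+\alpha_{ko}G_b)\,H_{bo},\qquad F=\frac1n\sum_kF_k=\sum_{b,o}2TS_bH_{bo}.\]
These functions are nonnegative and $C^\infty$ on the open set where all $w_b>0$, which contains $K$. They vanish at $s$. The next two lemmas are proved in Appendices~\ref{app:block} and \ref{app:env}.

\begin{lemma}\label{lem:block}
The following hold for all $y\in K$.
\begin{enumerate}
\item[(i)] $\nabla^2F(y)\succeq0$ and $\nabla^2F_k(y)\succeq-CP^2I$.
\item[(ii)] $\norm{\nabla(F_k-F)(y)}\le CB\sqrt{P\log P}\,\norm{y-s}$, and the left side is zero if $\norm{y-s}<s_J/20$.
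\item[(iii)] If $j\le t+1$, $j\equiv k\pmod2$ and $y\in U_j$, then $F_k(y')=F_k(y'_{<j},0)$ for all $y'$ near $y$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Extension]\label{lem:env}
Let $K$ be compact and convex, and let $F_1,\dots,F_n$ be $C^2$ near $K$. Suppose that $\nabla^2F_k\succeq-\rho_0I$ and $\sum_k\nabla^2F_k\succeq0$ on $K$, where $\rho_0\ge0$. Define
\[\hat F_k(x)=\min_{y\in K}\big\{F_k(y)+\tfrac\Lambda2\norm{x-y}^2\big\}.\]
For all sufficiently large $\Lambda$, each $\hat F_k$ is $\Lambda$-smooth and $(\rho_0+\frac12)$-weakly convex, and their average is $\frac12$-weakly convex. The minimizer $Y_k(x)$ is unique and $2$-Lipschitz in $x$, and
\begin{equation}\label{eq:envdiff}
\norm{\nabla(\hat F_k-\hat F_l)(x)}\le2\norm{\nabla(F_k-F_l)(Y_k(x))}\qquad\text{for all }k,l.
\end{equation}
\end{lemma}

We take $f_k=\frac12\norm\cdot^2+\hat F_k$ with $\Lambda$ large. Then $f_k$ is $(\Lambda+1)$-smooth and $CP^2$-weakly convex. The average $f$ is nonnegative and $\frac12$-strongly convex. Only the first link is nonzero at the origin, so $f(0)\le F(0)\le4T$.

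\paragraph{The minimizer.}
By $H_{bo}\ge a_{bo}$, $\psi(u)\ge u-1$ and \eqref{eq:parts},
\[F(y)\ge-\ip{s,y-s}-\theta\sum_j\lambda_j\qquad\text{on }K.\]
Let $A$ bound all $\norm{\nabla F_k}$ on $K$, and let $\bar x$ be the projection of $x$ onto $K$. For $y\in K$ we have $\norm{x-y}^2\ge\norm{x-\bar x}^2+\norm{\bar x-y}^2$, so
\[\hat F_k(x)\ge F_k(\bar x)+\tfrac\Lambda2\norm{x-\bar x}^2-A^2/(2\Lambda).\]
Average over $k$, use Young's inequality on $\ip{s,x-\bar x}$, and note that $f(s)=\frac12\norm s^2$. This gives
\[f(x)\ge f(s)+\tfrac12\norm{x-s}^2-\theta\sum_j\lambda_j-\frac{A^2+\norm s^2}{2\Lambda}.\]
By \eqref{eq:theta}, $\norm{x^*-s}\le s_J/80$ for large $\Lambda$. Hence Definition~\ref{def:chain}(a) holds.

\paragraph{Restricted smoothness.}
Since $Y_k(s)=s$, we have $\norm{Y_k(x)-s}\le2\norm{x-s}$. By \eqref{eq:envdiff} and Lemma~\ref{lem:block}(ii),
\[\norm{\nabla(f_k-f)(x)}\lesssim B\sqrt{P\log P}\,\norm{x-s},\]
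and the left side vanishes when $\norm{x-s}<s_J/40$. In particular, it vanishes at $x^*$. Outside that ball, $\norm{x-s}\le2\norm{x-x^*}$. Assumption~\ref{a:c} therefore holds with $c\le CB\sqrt{P\log P}$.

\paragraph{Alternation.}
Let $j\le t+1$, $j\equiv k\pmod2$ and $x\in U_j$. Let $y^\circ$ minimize $F_k(y_{<j},0)+\frac\Lambda2\norm{y_{<j}-x_{<j}}^2$ over all prefixes $y_{<j}$ of points of $K$. The point $(y^\circ,x_{\ge j})$ lies in $K\cap U_j$, because of the slack $2\theta$ in the definition of $K$.

By Lemma~\ref{lem:block}(iii), the objective defining $\hat F_k(x)$ has zero partial derivatives at this point in coordinates $j,\dots,J$. The optimality of $y^\circ$ then gives the first-order optimality condition over $K$. The objective is convex on $K$, so the point is $Y_k(x)$. Thus $\hat F_k(x)$ depends only on $x_{<j}$, which is Definition~\ref{def:chain}(b).

\paragraph{Choice of parameters.}
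For a large enough $C$, take
\[P=\lfloor\sqrt r/C\rfloor,\qquad B=\big\lfloor\gamma/(C\sqrt{P\log P})\big\rfloor.\]
We have $P\ge10$ because $r\ge C_0$. If $B\ge1$, the instance belongs to the class whenever $\kappa\ge2(\Lambda+1)$. Lemma~\ref{lem:chain} then applies with $T=PB\gtrsim\gamma r^{1/4}/\sqrt{\log r}$. If $B=0$, then $\gamma r^{1/4}/\sqrt{\log r}\lesssim\sqrt r$, and \eqref{eq:first} already gives the claim. \qed

\section{Conclusions}\label{sec:conc}

Restricted smoothness and Hessian similarity both give $O(\log(1/\epsilon))$ rounds in the regime of small $c/\sigma$ studied in \cite{cen}. Beyond that regime they differ polynomially. With arbitrary smooth local losses, the optimal dependence on $c/\sigma$ under restricted smoothness is quadratic, and a bound $\rho$ on negative local curvature improves it according to a quarter-power law. It remains to remove the factor $\sqrt{\log r}$ from Theorem~\ref{thm:low}, to find the smallest $\kappa$ for which that theorem holds, and to decide whether a deterministic method can match Alg.~\ref{alg:ml}.

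\appendix

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Fix $Q$, $D$, a dimension $d>J$ and a $t$-round algorithm. Write $\tilde f_k=f_k-\frac12\norm\cdot^2$. Choose distinct indices $i_1,\dots,i_J\in\{1,\dots,d\}$ uniformly at random, and give worker $k$ the function
\[x\mapsto\tfrac12\norm x^2+\tilde f_k(x_{i_1},\dots,x_{i_J}).\]
This adds the same quadratic in the unused coordinates to every local loss, so the assumptions are preserved.

Consider the following simulated run. In round $j$, let $j_k\in\{j,j+1\}$ have the parity of $k$. Answer the queries of worker $k$ using the function in which arguments $j_k,\dots,J$ of $\tilde f_k$ are replaced by zero. By induction, everything shared after round $j$ is determined by the seed and $i_1,\dots,i_j$. The queries of worker $k$ during that round are determined by the seed and $i_1,\dots,i_{j_k-1}$.

Call such a query $x$ \emph{safe} if $|x_{i_l}|<\theta$ for all $l\ge j_k$. Call the output safe if this holds for all $l>t$. A vector of norm at most $D$ has at most $D^2/\theta^2$ coordinates of magnitude at least $\theta$. Given the variables that determine it, each remaining $i_l$ is uniform on at least $d-J$ indices. Hence some query or the output is unsafe with probability at most
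\[\frac{(tnQ+1)JD^2}{\theta^2(d-J)}.\]
This is at most $1/10$ for large $d$, whatever the algorithm. We can therefore fix the indices so that, with probability at least $9/10$ over the seed, everything is safe.

The sets $U_j$ are open, so property (b) shows that true and simulated values and gradients agree at safe queries. When everything is safe, the true run thus coincides with the simulated one.

Property (b) persists when $\theta$ is decreased, so we may assume from the start that $\theta\sqrt J\le s_J/4$. By property (a), a safe output then satisfies $\norm{\hat x-x^*}\ge\frac12\norm{s_{>t}}$. Since $J\ge t+T$, we have $\norm{s_{>t}}^2\ge Te^{-2}e^{-2t/T}\ge Te^{-2}\sqrt\epsilon$. Therefore
\[\tfrac\sigma2\norm{\hat x-x^*}^2\ge\frac{T\sqrt\epsilon}{16e^2}>4T\epsilon\ge\epsilon\,(f(0)-f^*),\]
where we used $\epsilon\le10^{-6}$. The algorithm fails with probability at least $9/10$, so $\cR\ge t+1$. \qed

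\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\subsection{Preliminary Estimates}

Fix $y\in K$. We have $y_i\le y_j+\xi$ whenever $i\ge j$. The box constraints and \eqref{eq:theta} give
\begin{equation}\label{eq:w}
\frac{S_b}{2P}\le w_b\le2S_b.
\end{equation}
The total upward variation of $y$ is at most $2J\theta$, and $y_J\ge-\theta$. Consequently,
\begin{equation}\label{eq:drop}
\sum_{j>(b-1)B}(y_{j-1}-y_j)_+\le y_{(b-1)B}+\xi\le\frac1B\sum_{i\in I_{b-1}}y_i+2\xi\le w_b.
\end{equation}
As $\lambda_j\le2TS_b$ for $j\in I_b$, this implies $0\le a_{bo}\le w_b$ and $H_{bo}\le2w_b$.

Call block $b$ \emph{locked} if $b\le M-P-1$ and $q_b(y)\le1$. If $b$ is not locked, then $G_b$ vanishes near $y$. If it is locked, \eqref{eq:E} gives $\norm{y_{I_{b+1}}}/\sqrt B\le w_b/10+2\theta$. Every later coordinate is at most the mean over $I_{b+1}$ plus $\xi$, so
\begin{equation}\label{eq:later}
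y_i\le w_b/10+2\xi\le w_b/8\qquad\text{for all }i>(b+1)B.
\end{equation}
Since $w_b$ is affine with $\norm{\nabla w_b}\le B^{-1/2}$, the bounds \eqref{eq:E} also give, for a locked block,
\begin{equation}\label{eq:q}
\norm{\nabla q_b}\lesssim\frac1{\sqrt B\,w_b},\qquad\norm{\nabla^2q_b}\lesssim\frac1{Bw_b^2}.
\end{equation}
Finally, the terms of $F_k$ with index $b$ involve only coordinates in $N_b=I_{b-1}\cup I_b\cup I_{b+1}$. Each coordinate lies in at most three of these sets.

\subsection{Curvature}

Fix $b$ and $o$, drop these subscripts, and let dots denote derivatives along a direction $v$. Put $z=\dot a-(a/w)\dot w$. Since $a$ is convex and $w$ is affine,
\[\dot H=\Big(1+\frac{2a}w\Big)z+\Big(\frac aw+\frac{a^2}{w^2}\Big)\dot w,\qquad
\ddot H=\Big(1+\frac{2a}w\Big)\ddot a+\frac{2z^2}w\ge\frac{2z^2}w.\]
Thus $\nabla^2F\succeq0$, blocks that are not locked contribute nonnegative curvature to $F_k$, and $|\dot H|\le3|z|+2|\dot w|$.

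For a locked block, let $u=1+\alpha_{ko}\Gamma$. This function is nonnegative on $\R$ and has bounded second derivative. Taylor's inequality therefore gives $(u')^2\le2u\sup|u''|\lesssim u$. The second derivative of $u(q)H$ along $v$ is
\begin{align*}
u\ddot H+2u'\dot q\dot H+(u''\dot q^2+u'\ddot q)H
&\ge\frac{2uz^2}w-C\sqrt u\,|z||\dot q|-C|\dot q||\dot w|-Cw(\dot q^2+|\ddot q|)\\
&\ge-C\big(w\dot q^2+w|\ddot q|+|\dot q||\dot w|\big)\ \ge\ -\frac{C\norm{v_{N_b}}^2}{Bw}.
\end{align*}
Here we completed the square in $\sqrt u\,|z|$ and then used \eqref{eq:q}. By \eqref{eq:w}, $2TS_b/(Bw_b)\le4P^2$. Summing over $b$ and $o$ proves (i).

\subsection{Deviation}

Call link $j$ \emph{active} if $y_{j-1}-y_j>\Delta_j$, and let $n_b$ count the active links in $I_b$. If $n_b=0$, then $H_{bo}$ and its gradient vanish. Otherwise $\norm{\nabla a_{bo}}\le\sqrt{2n_b}$. For a locked block, $a_{bo}\le w_b$ and \eqref{eq:q} then give $\norm{\nabla(G_bH_{bo})}\lesssim\sqrt{n_b}$. Hence
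\begin{equation}\label{eq:dev}
\norm{\nabla(F_k-F)(y)}^2\lesssim T^2\sum_{b\text{ locked}}S_b^2n_b.
\end{equation}

We claim that, in any run of at most $P$ consecutive blocks, the locked blocks contain $O(B\log P)$ active links. Let $S$ be the scale of the first block in the run.

First consider locked blocks with $w_b\ge4S/P$. If $b$ and $b'\ge b+3$ are two such blocks, then \eqref{eq:later} gives
\[w_{b'}\le w_b/8+S/P\le w_b/2.\]
Since $w_b\le2S$, there are $O(\log P)$ of them. Each has at most $B$ links.

Next, if some block in the run has $w_b<4S/P$, take the first one. By \eqref{eq:drop}, the drops from that block onward sum to at most $4S/P$. Each active link in the run has a drop greater than $\Delta_j\ge S/(eT)$. So this part of the run has at most $4eB$ active links, and the claim follows.

If no block is locked, the deviation has zero gradient. Otherwise let $b_0$ be the first locked block, and divide the blocks from $b_0$ onward into runs of length $P$. The scale drops by a factor $e$ from one run to the next, so \eqref{eq:dev} gives
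\[\norm{\nabla(F_k-F)(y)}\lesssim TS_{b_0}\sqrt{B\log P}.\]
Blocks $b_0+2,\dots,b_0+P+1$ exist and contain $T$ coordinates. On these coordinates, $y_i\le S_{b_0}/4$ by \eqref{eq:w} and \eqref{eq:later}, whereas $s_i\ge e^{-1.2}S_{b_0}\ge0.3S_{b_0}$. Therefore
\[\norm{y-s}\ge\sqrt T\,S_{b_0}/20\ge s_J/20.\]
As $\sqrt{TB\log P}=B\sqrt{P\log P}$, both assertions of (ii) follow.

\subsection{Alternation}

Let $j\le t+1$ and $j\equiv k\pmod2$. Then $j\in I_b$ for some $b\le M-P-1$. On $U_j$, every link after $j$ vanishes because $2\theta<\Delta_J$, so all terms of later blocks vanish.

Also $E_{I_{b+1}}=0$ on $U_j$, so $G_b=1$. The term of block $b$ that contains link $j$ then has coefficient $1+\alpha_{kj}=0$. The other term of that block has a constant coefficient and depends only on coordinates before $j$. Earlier blocks involve coordinates $j,\dots,J$ only through $E_{I_b}$, to which these coordinates contribute zero. This proves (iii). \qed

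\section{Proof of Lemma~\ref{lem:env}}\label{app:env}

Take $\Lambda\ge2\rho_0+1$. The objective defining $\hat F_k(x)$ is then $\Lambda/2$-strongly convex in $y\in K$. Its minimizer is unique, and $\nabla\hat F_k(x)=\Lambda(x-Y_k(x))$. Adding the first-order optimality conditions of two such problems gives
\[\tfrac\Lambda2\norm{Y_k(x)-Y_k(x')}\le\Lambda\norm{x-x'},\qquad
\tfrac\Lambda2\norm{Y_k(x)-Y_l(x)}\le\norm{\nabla(F_k-F_l)(Y_k(x))}.\]
These are the Lipschitz claim and \eqref{eq:envdiff}.

Let $A$ bound both $\norm{\nabla F_k}$ and $\norm{\nabla^2F_k}+\frac14$ on $K$, for all $k$. By uniform continuity, there is $\eta>0$ such that each Hessian varies by at most $\frac14$ between points of $K$ at distance at most $\eta$. Require also that $\Lambda\ge\max\{2A/\eta,\ A+4A^2\}$.

Fix $x_0\in\R^J$. Let $\bar x_0$ be its projection onto $K$, and put $X_k=\nabla^2F_k(\bar x_0)$. The point $Y_k(x)$ is the projection of $x-\nabla F_k(Y_k(x))/\Lambda$ onto $K$. So for $\norm{x-x_0}\le\eta/2$, it lies in $K'=\{y\in K:\norm{y-\bar x_0}\le\eta\}$.

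For $y\in K'$, consider the function
\[(x,y)\mapsto F_k(y)+\tfrac\Lambda2\norm{x-y}^2-\tfrac12x^\top(X_k-\tfrac12I)x.\]
Its second derivative in direction $(v,v+z)$ is at least
\[(v+z)^\top(X_k-\tfrac14I)(v+z)+\Lambda\norm z^2-v^\top(X_k-\tfrac12I)v
\ge\tfrac14\norm v^2-2A\norm v\norm z+(\Lambda-A)\norm z^2\ge0.\]
It is therefore jointly convex. Minimizing over $y\in K'$ shows that $\hat F_k(x)-\frac12x^\top(X_k-\frac12I)x$ is convex near $x_0$.

Since $X_k\succeq-\rho_0I$ and $\sum_kX_k\succeq0$, both weak convexity claims hold near every $x_0$, and hence globally. Finally, $\hat F_k-\frac\Lambda2\norm\cdot^2$ is a minimum of affine functions, so it is concave. Together with $\rho_0+\frac12\le\Lambda$, this shows that $\hat F_k$ is $\Lambda$-smooth. \qed

\section{Implementation of the Local Steps}\label{app:local}

In Alg.~\ref{alg:eg}, let $R=\norm{x-x^*}$. Convexity of $f$ and Assumption~\ref{a:c} give, for every $y$,
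\[\ip{\nabla\Phi(y),y-x}\ge(\mu-c)\norm{y-x}^2-(L+2c)R\norm{y-x}.\]
Integrating along rays from $x$ shows that $\Phi(x)-\inf\Phi\le(L+2c)^2R^2/(2(\mu-c))$. It also shows that $\{\Phi\le\Phi(x)\}$ lies within distance $2(L+2c)R/(\mu-c)$ of $x$. The function $\Phi$ is $(L+\mu)$-smooth, and the required tolerance is at least $c\sigma R/L$. Gradient descent from $x$ with step $1/(L+\mu)$ thus stays in this ball and meets the tolerance after a number of steps that depends only on $\gamma$ and $\kappa$.

When Alg.~\ref{alg:ml} is stopped after a fixed number of rounds, it is a composition of boundedly many linear maps, local gradient maps and maps $(\nabla f_k+\mu I)^{-1}$. Their Lipschitz constants do not depend on $d$. If the method were started at $x^*$, all its primal points would equal $x^*$. Hence they stay within a dimension-independent multiple of $\norm{x^*}$ from $x^*$.

For the same reason, errors in the local minimizers are amplified by at most a dimension-independent factor. The local problems are $\mu/2$-strongly convex and $(L+\mu)$-smooth. A dimension-independent number of local gradient steps therefore keeps the output within $\frac14\sqrt\epsilon\norm{x^*}$ of the exact output. Since $f(0)-f^*\ge\frac\sigma2\norm{x^*}^2$, an $\epsilon/2$-accurate exact output yields an $\epsilon$-accurate computed one.

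\end{document}
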